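\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Reff}{R_{\rm eff}}
\newcommand{\Rave}{R_{\rm ave}}
\newcommand{\TMd}{T_{M^d}}
\newcommand{\TML}{T_{M_1,M_2}}

\title{Average resistance of toroidal graphs, one ring at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The average effective resistance of a network measures its sensitivity to noise. For the $d$-dimensional toroidal grid of side $M$, Rossi, Frasca and Fagnani proved that it grows like $\frac1{2\pi}\log M$ when $d=2$, and that its limit as $M\to\infty$ is of order $1/d$ when $d\ge3$. We give a short elementary proof of this theorem and of the finite estimates behind it. For $d\ge3$ and equal sides $M\ge3$, a single summation by parts bounds the average resistance by $1/(2d-9/2)$. With the Cauchy--Schwarz inequality, this shows that it is asymptotic to $1/(2d)$ as $d\to\infty$, uniformly in $M$. For $d=2$ and sides $3\le M_1\le M_2$, we show that it lies within $1/2$ of $\frac1{2\pi}\log M_1+\frac{M_2}{12M_1}$.
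\end{abstract}

\section{Introduction}\label{sec:intro}

When the edges of a graph are replaced by unit resistors, the effective resistance between two nodes tells how well they are connected. It is proportional to the commute time of the random walk between them~\cite{CRRST}. Its average over all pairs of nodes, $\Rave$, governs the error of noisy consensus algorithms~\cite{XBK} and of estimation from relative measurements~\cite{BH}. It is therefore useful to know how $\Rave$ behaves on large networks, and toroidal grids are the usual test case.

\subsection*{Average resistance and the dimension of the grid}

On the toroidal grid of side $M$ and fixed dimension $d$, the average resistance has order $M$ for $d=1$, order $\log M$ for $d=2$, and order one for $d\ge3$~\cite{BJMP}. The main theorem of Rossi, Frasca and Fagnani~\cite[Theorem~1]{RFF} concerns the constants in these laws. The constant is $1/(2\pi)$ in dimension two, while for $d\ge3$ the limit of $\Rave$ as $M\to\infty$ is\footnote{For positive quantities, $f\sim g$ means that $f/g\to1$, and $f=\Theta(g)$ means that $f/g$ eventually stays between two positive constants. Logarithms are natural.} $\Theta(1/d)$.

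Their proof compares a sum of reciprocal Laplacian eigenvalues with an integral that is singular at the origin. In dimension two, the singularity is cut out, and the upper and lower bounds are obtained separately in polar coordinates. In higher dimension, the integral is split into three regions, one of which requires spherical coordinates and an estimate of the Gamma function. The sum is then decomposed according to which frequencies vanish, and the two-dimensional bound is needed once more.

The resulting upper bound grows with $d$ when $M$ is fixed, and the order $1/d$ for fixed $M$ was left as a conjecture. In a later note~\cite{Note}, the same authors deduced it from a theorem of Chandra et al.~\cite[Theorem~6.1]{CRRST}, proved by electrical techniques, which says that the largest resistance in the grid is $\Theta(1/d)$ for $d\ge3$. They also pointed out a probabilistic derivation of the asymptotics in $M$ by Aldous and Fill~\cite[Proposition~13.8]{AF}. The behavior of the limiting integral for large $d$ is classical~\cite{M56}, and much finer expansions are available for the square two-dimensional grid~\cite{M69,EY}.

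\subsection*{A proof along rings}

Our contribution is a simpler route to these results. In every dimension we freeze all frequencies but one and sum along the remaining ring, so that both finite estimates become one-variable calculations.

For $d\ge3$, summation by parts along the ring leads to
\begin{equation}\label{eq:key}
2d\,\Rave-1\le\tfrac92\,\Rave .
\end{equation}
The proof of~\eqref{eq:key} uses no integral, flow or random walk, and no information about lower dimensions. It replaces both the continuous approximation lemma and the decomposition in~\cite{RFF}. It also makes the appeal to~\cite{CRRST} unnecessary, and it confirms the trend $1/(2d)$ that was observed numerically in~\cite{RFF} for fixed $M$. For $d=2$, we compare the sum along the ring with an elementary nonsingular integral, and both bounds come out at once.

These devices have precedents. Integration by parts against powers of $\sum_i\sin^2(x_i/2)$ on the continuous torus is used for lattice Hardy inequalities by Gupta~\cite{Gupta} and by Huang and Ye~\cite{HY}. Our summation by parts is a discrete counterpart, and it has the form of the basic identity in Stein's method of exchangeable pairs~\cite{Stein}. We do not know of an earlier use of it for the resistance of finite tori. Treating a planar lattice sum row by row is an old method (see Montroll~\cite{M69}), to which we only add a short explicit error estimate.

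\subsection*{Outline}

Section~\ref{sec:prbm} fixes the notation, states the results and compares them with those of~\cite{RFF}. Section~\ref{sec:proofs} contains all the proofs, and Section~\ref{sec:concl} mentions what the method leaves open.

\section{Setting and main results}\label{sec:prbm}

Let $G=(V,E)$ be a connected graph with $N$ nodes and a unit resistor on each edge. Write $\Reff(u,v)$ for the voltage between $u$ and $v$ when a unit current enters at $u$ and leaves at $v$, with $\Reff(u,u)=0$. As in~\cite{RFF}, we set
\[
\Rave(G)=\frac1{2N^2}\sum_{u,v\in V}\Reff(u,v).
\]

\subsection{Toroidal grids}

For integers $M_1,\dots,M_d\ge3$, the toroidal grid $T_{M_1,\dots,M_d}$ has node set $\Z_{M_1}\times\dots\times\Z_{M_d}$. Two nodes are adjacent when they differ by $\pm1$ in one coordinate and agree in the others. We write $\TMd$ when all sides equal $M$. The same rule on $\Z_2^d$ defines the hypercube $H_d$, which has degree $d$ instead of $2d$.

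\subsection{Asymptotic behavior}

On the ring $T_M$, the nodes $0$ and $l$ are joined by paths of lengths $l$ and $M-l$ in parallel. Hence
\begin{equation}\label{eq:ring}
\Rave(T_M)=\frac1{2M}\sum_{l=1}^{M-1}\frac{l(M-l)}M=\frac M{12}-\frac1{12M}.
\end{equation}
The next statement covers the other dimensions. Its first two parts contain Theorem~1 of~\cite{RFF}, and its third part is a sharp form of Conjecture~2 there.

\begin{theorem}[Asymptotics]\label{thm:asymp}
The grids $\TMd$ have the following properties.
\begin{enumerate}
\item[(i)] $\Rave(T_{M^2})\sim\frac1{2\pi}\log M$ as $M\to\infty$.
\item[(ii)] For every $d\ge3$, the limit $\gamma(d)=\lim_{M\to\infty}\Rave(\TMd)$ exists and
\[
\frac1{2d}\le\gamma(d)\le\frac1{2d-9/2}.
\]
In particular, $\gamma(d)=\Theta(1/d)$ as $d\to\infty$.
\item[(iii)] $\Rave(\TMd)\sim\frac1{2d}$ as $d\to\infty$, uniformly in $M\ge3$.
\end{enumerate}
\end{theorem}

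The existence of the limit in (ii) is checked in Section~\ref{sec:limit}. Everything else can be read off Theorems~\ref{thm:2} and~\ref{thm:d} below.

\subsection{Estimates for finite grids}

\begin{theorem}[Torus $\TML$]\label{thm:2}
If $3\le M_1\le M_2$, then
\[
\left|\Rave(\TML)-\frac1{2\pi}\log M_1-\frac{M_2}{12M_1}\right|\le\frac12 .
\]
Moreover, $\Rave(\TML)\ge\frac{M_2}{12M_1}-\frac1{12M_1M_2}$.
\end{theorem}

For $4\le M_1\le M_2$, Theorem~3 of~\cite{RFF} gives the upper bound $\frac1{2\pi}\log M_2+\frac{M_2}{12M_1}+1$ and the lower bounds $\frac1{2\pi}\log M_1-\frac{M_2}{12M_1}-\frac12$ and $\frac{M_2}{12M_1}-\frac1{24}$. Theorem~\ref{thm:2} implies all three, and its error does not depend on the ratio of the sides.

\begin{theorem}[Torus $\TMd$]\label{thm:d}
If $d\ge3$ and $M\ge3$, then
\[
\frac{(1-M^{-d})^2}{2d}\le\Rave(\TMd)\le\frac1{2d-9/2}.
\]
\end{theorem}

Theorem~4 of~\cite{RFF} gives the lower bound $\frac1{4d}$ and an upper bound larger than $\frac8{d+1}$. Both follow from Theorem~\ref{thm:d}, because $(1-M^{-d})^2\ge\frac12$ and $2d-\frac92\ge\frac{d+1}8$ in this range.

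\section{Resistance and sums along rings}\label{sec:proofs}

We start from the standard spectral formula for $\Rave$~\cite{GBS}. Let $\lambda_2,\dots,\lambda_N$ be the nonzero Laplacian eigenvalues of $G$, with orthonormal eigenvectors $\psi_k$. Solving Kirchhoff's equations in this basis gives $\Reff(u,v)=\sum_{k\ge2}|\psi_k(u)-\psi_k(v)|^2/\lambda_k$. Each $\psi_k$ has zero sum, so averaging over $u$ and $v$ gives $\Rave(G)=\frac1N\sum_{k\ge2}1/\lambda_k$.

On a toroidal grid the eigenvectors are the characters of the group, indexed by $\hh\in\Z_{M_1}\times\dots\times\Z_{M_d}$. In terms of the chord length
\[
s(x)=|1-e^{2\pi\mathrm{i}x}|=2|\sin\pi x|,\qquad s(x)^2=2-2\cos2\pi x,
\]
the formula reads
\begin{equation}\label{eq:spec}
\Rave(T_{M_1,\dots,M_d})=\frac1N\sum_{\hh\ne\0}\frac1{\lambda_\hh},
\qquad
\lambda_\hh=\sum_{i=1}^d s(h_i/M_i)^2 .
\end{equation}
We need nothing about resistances beyond~\eqref{eq:ring} and~\eqref{eq:spec}.

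\subsection{Bounds in dimension two}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We sum~\eqref{eq:spec} over $h_2$ first. By~\eqref{eq:ring}, the row $h_1=0$ contributes
\[
\frac{\Rave(T_{M_2})}{M_1}=\frac{M_2}{12M_1}-\frac1{12N},
\]
which already proves the last assertion.

In a row with $h_1\ne0$, put $x=h_1/M_1$. The function $y\mapsto1/(s(x)^2+s(y)^2)$ is positive, at most $1/s(x)^2$, and monotone on each half of $[0,1]$. Its total variation is thus at most $2/s(x)^2$, so its average over the points $h_2/M_2$ is within $2/(M_2s(x)^2)$ of its integral. With $t=\cot\pi y$, this integral is
\[
\phi(x):=\frac1\pi\int_\R\frac{\ud t}{s(x)^2(1+t^2)+4}=\frac1{4\sin\pi x\,\sqrt{1+\sin^2\pi x}}.
\]
Each row has weight $1/M_1$, so these errors add up to at most $\frac2{M_2}\Rave(T_{M_1})\le\frac16-\frac1{6N}$. Therefore
\begin{equation}\label{eq:rows}
\left|\Rave(\TML)-\frac{M_2}{12M_1}-S\right|\le\frac16,
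\qquad\text{where } S=\frac1{M_1}\sum_{j=1}^{M_1-1}\phi\Big(\frac j{M_1}\Big).
\end{equation}

It remains to see that $S$ is nearly a harmonic sum. For $0<x\le\frac12$ we have $\pi x\ge\sin\pi x\ge\pi x-\frac{(\pi x)^3}6\ge\pi x(1-x)$. Together with $1-\frac u2\le(1+u)^{-1/2}\le1$ for $u\ge0$, this gives
\[
\frac1{4\pi x}-\frac18\le\phi(x)\le\frac1{4\pi x}+\frac1{4\pi(1-x)}=:w(x).
\]
Hence $0\le w-\phi\le\frac18+\frac1{2\pi}<\frac13$ on $(0,\frac12]$, and by symmetry on $(0,1)$. Replacing $\phi$ by $w$ turns $S$ into $\frac1{2\pi}\sum_{j=1}^{M_1-1}\frac1j$. This number exceeds each of $S$ and $\frac1{2\pi}\log M_1$ by an amount in $[0,\frac13]$. Thus $|S-\frac1{2\pi}\log M_1|\le\frac13$, and~\eqref{eq:rows} completes the proof.
\end{proof}

\subsection{Bounds in dimension $d\ge3$}\label{sec:d}

A continuous computation, which we use only as motivation, explains the argument. The function $\lambda(\theta)=\sum_i(2-2\cos\theta_i)$ satisfies $\Delta\lambda=2d-\lambda$ and $|\nabla\lambda|^2\le4\lambda$ (compare~\cite[Eq.~(3.1)]{HY}). Integrating by parts over a period, one expects
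\[
\int\frac{2d-\lambda}{\lambda}=\int\frac{|\nabla\lambda|^2}{\lambda^2}\le4\int\frac1\lambda .
\]
We now carry this out directly on the finite sum, at the price of replacing $4$ by $9/2$.

For $j\in\Z_M$ write $s_j=s(j/M)$, and let $\sigma=s_1$. These numbers are the distances from one vertex of a regular $M$-gon of side $\sigma$ to all its vertices, so
\begin{equation}\label{eq:chords}
|s_{j+1}-s_j|\le\sigma\quad\text{for all }j,\qquad s_j\ge\sigma\quad\text{for }j\ne0 .
\end{equation}
The identity $\cos(\alpha+\beta)+\cos(\alpha-\beta)=2\cos\alpha\cos\beta$ gives
\begin{equation}\label{eq:second}
s_{j+1}^2-2s_j^2+s_{j-1}^2=\sigma^2(2-s_j^2).
\end{equation}

\begin{lemma}\label{lem:ring}
Let $M\ge2$, and suppose that $c=0$ or $c\ge\sigma^2$. Put $g_j=1/(c+s_j^2)$, except that $g_0=0$ if $c=0$. Then
\[
\sum_{j\in\Z_M}(2-s_j^2)\,g_j\le\frac92\sum_{j\in\Z_M}s_j^2g_j^2 .
\]
\end{lemma}

\begin{proof}
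By~\eqref{eq:second} and summation by parts around the ring,
\[
\sigma^2\sum_j(2-s_j^2)\,g_j=\sum_j(s_{j+1}^2-s_j^2)(g_j-g_{j+1}).
\]
Fix a term on the right, and name its two indices $k$ and $l$ so that $a:=s_k\le b:=s_l$. Every index occurs in two terms, so it suffices to show that
\[
(b^2-a^2)(g_k-g_l)\le\tfrac94\,\sigma^2\,(a^2g_k^2+b^2g_l^2).
\]
If $a=c=0$, the left side is negative. Otherwise it equals $(b^2-a^2)^2g_kg_l$, which by~\eqref{eq:chords} is at most $\sigma^2(a+b)^2g_kg_l$.

If $a>0$, then $a\le b\le a+\sigma\le2a$, so $9ab-2(a+b)^2=(2a-b)(2b-a)\ge0$. Hence
\[
(a+b)^2g_kg_l\le\tfrac92\,(ag_k)(bg_l)\le\tfrac94\,(a^2g_k^2+b^2g_l^2).
\]
If $a=0<c$, then $b^2=\sigma^2\le c$. Hence $g_k\le2g_l$, and $(a+b)^2g_kg_l\le2b^2g_l^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:d}]
Fix a direction $i$ and all the coordinates of $\hh$ except $h_i$. Then $\lambda_\hh=c+s_{h_i}^2$, where $c$ is either $0$ or at least $\sigma^2$ by~\eqref{eq:chords}. Applying Lemma~\ref{lem:ring} and summing over the fixed coordinates, we get
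\[
\sum_{\hh\ne\0}\frac{2-s_{h_i}^2}{\lambda_\hh}\le\frac92\sum_{\hh\ne\0}\frac{s_{h_i}^2}{\lambda_\hh^2}.
\]
Since $\sum_is_{h_i}^2=\lambda_\hh$, the sum of these $d$ inequalities is
\[
2d\sum_{\hh\ne\0}\frac1{\lambda_\hh}-(N-1)\le\frac92\sum_{\hh\ne\0}\frac1{\lambda_\hh}.
\]
Dividing by $N$ gives~\eqref{eq:key}, and the upper bound follows because $2d>9/2$.

For the lower bound, summing~\eqref{eq:second} over $j$ shows that $s_j^2$ has mean $2$, so that $\sum_\hh\lambda_\hh=2dN$. By the Cauchy--Schwarz inequality,
\[
(N-1)^2\le\Big(\sum_{\hh\ne\0}\lambda_\hh\Big)\Big(\sum_{\hh\ne\0}\frac1{\lambda_\hh}\Big)=2dN^2\,\Rave(\TMd).\qedhere
\]
\end{proof}

\subsection{Continuous limit of $\Rave(\TMd)$}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:asymp}]
Part (i) follows from Theorem~\ref{thm:2} with $M_1=M_2$. Part (iii) follows from Theorem~\ref{thm:d}, and so do the bounds in (ii) once the limit is known to exist.

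Existence is a routine case of dominated convergence. On $Q=[-\frac12,\frac12]^d$, let $f(\xx)=1/\sum_is(x_i)^2$ for $\xx\ne\0$, and $f(\0)=0$. Let $\xx_M$ be the point of $M^{-1}\Z^d$ nearest to $\xx$. For almost every $\xx\in Q$, this point is unique and lies in $Q$. The vector $M\xx_M$ takes each value modulo $M$ on a set of measure $M^{-d}$, so~\eqref{eq:spec} becomes
\[
\Rave(\TMd)=\int_Qf(\xx_M)\ud\xx .
\]
If $\xx_M\ne\0$, then $\|\xx\|_\infty\le\|\xx_M\|_\infty+\frac1{2M}\le2\|\xx_M\|_\infty$. Since $s(x)\ge4|x|$ for $|x|\le\frac12$, we have in all cases $f(\xx_M)\le\|\xx\|_\infty^{-2}$, which is integrable on $Q$ for $d\ge3$. As $f(\xx_M)\to f(\xx)$ almost everywhere, the limit exists and equals $\int_Qf$.
\end{proof}

A reader who wants only the relation $\gamma(d)=\Theta(1/d)$, as stated in~\cite[Theorem~1]{RFF}, may even skip Section~\ref{sec:d}. The inequality of arithmetic and geometric means gives $4d\ge\sum_is(x_i)^2\ge16d\prod_i|x_i|^{2/d}$ on $Q$, and this separates the variables in $\gamma(d)=\int_Qf$:
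\[
\frac1{4d}\le\gamma(d)\le\frac1{16d}\Big(\int_{-1/2}^{1/2}|x|^{-2/d}\ud x\Big)^d=\frac{(1-2/d)^{-d}}{4d}\le\frac{27}{4d}\qquad(d\ge3).
\]
The last step holds because $(1-2/d)^d$ increases with $d$.

\subsection{The hypercube $H_d$}

The proof of Theorem~\ref{thm:d} bounds the sum in~\eqref{eq:spec} for $M=2$ as well. In that case $\lambda_\hh$ is four times the number of nonzero entries of $\hh$, which is twice the corresponding Laplacian eigenvalue of $H_d$. Hence
\[
\frac{(1-2^{-d})^2}{d}\le\Rave(H_d)\le\frac1{d-9/4}\qquad(d\ge3).
\]
The relation $\Rave(H_d)\sim1/d$, obtained in~\cite{RFF} through a recursion, thus needs no separate argument.

\section{Conclusion}\label{sec:concl}

The asymptotic theorem of Rossi, Frasca and Fagnani and their estimates for finite tori follow from two calculations on a ring: a Riemann sum in dimension two, and a summation by parts in dimension three and higher. The second one treats all side lengths at once and gives the correct leading constant for large $d$.

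Like Theorem~4 of~\cite{RFF}, our estimate for $d\ge3$ assumes equal sides. The assumption is what guarantees the condition on $c$ in Lemma~\ref{lem:ring}. Some restriction is necessary, since by~\eqref{eq:ring} the frequencies on the $i$-th axis alone contribute $(M_i^2-1)/(12N)$, which is unbounded if one side is much longer than the others. It would be interesting to have a version of the lemma that accounts for such terms and covers arbitrary sides.

\end{document}
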